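\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\real}{\mathbb{R}}

\begin{document}

\title{On the performance limits of networked control systems under undetected replay attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resilient control under replay attacks usually relies on time stamps to expose old packets, but time stamps of finite length wrap around. This paper determines what can be guaranteed over an unbounded operating time when packets have a fixed finite length and the attacker stores $b$ packets and attacks at most $S$ times in a row. We assume a common clock and a reliable return channel. The least delay with which commands can be delivered without error, over all packet lengths, is exactly $\lceil b/2\rceil S+\lfloor b/2\rfloor$. It is $b(S+1)$ for protocols that ignore the return channel. For linear plants with bounded disturbances and unconstrained inputs, we deduce the exact optimal peak output when the plant is fully actuated, or single-input single-output and minimum phase. For general stabilizable plants we obtain the optimal peak state up to a factor independent of $b$ and $S$. We also determine, within two bits, the packet length needed to stabilize an unstable plant.
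\end{abstract}

\section{Introduction}

Many physical processes are now operated through networks that their owners cannot fully protect. Authentication stops an intruder from composing commands of her own. It does not stop her from recording legitimate commands and delivering them later. To resist such replay attacks, an actuator must know that a command is recent as well as genuine.

This paper considers the remotely controlled loop of Zhu and Mart{\'\i}nez~\cite{ZM}, where an attacker between the operator and the actuator launches at most $S$ consecutive replays. Their goal is an explicit relation between the attacker's resources and the loss of performance. They assume that time stamps reveal every replay, which makes a replay equivalent to a lost packet. With packets of finite length, however, stamps are eventually reused, and a recorded packet can look recent again. We ask for the best performance of any controller when detection is not assumed.

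\emph{Literature review.} In~\cite{ZM}, the actuator buffers the plan of a receding-horizon controller, and sufficient conditions for stability are given together with a cost bound. Related estimates for packet dropouts appear in~\cite{GPSW}, and bit rates under denial-of-service attacks are studied in~\cite{FCITD}. In these papers the receiver knows which packets are valid. Replay of sensor data is analyzed in~\cite{MS,TSSJ}, with emphasis on detectability. The recent paper~\cite{WF} evaluates the performance loss and the forging probability of one short authentication code.

The data-rate theorem~\cite{TM} extends to noisy channels through the zero-error capacity~\cite{MaS}. For channels with memory, this capacity and its feedback version have been studied when the channel state is known at both ends~\cite{ZP} or evolves independently of the input~\cite{SFN}. The memory of a replay attacker has neither property, and a capacity does not determine worst-case delay.

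The closest ideas come from distributed computing. Bounded headers are known to be insufficient, or very inefficient, on asynchronous channels that reorder or duplicate packets without limit~\cite{LMF,WZ,MSc}. Our lower bound uses their method of exhausting a finite alphabet, and our impossibility result for an attacker who can store every packet is a synchronous analogue of theirs. Channels holding a bounded number of stale packets are treated in~\cite{DDPT}, and the recycling of time stamps in~\cite{IL}. We know of no earlier determination of the optimal delay, or of the optimal control performance, against a replay attacker with bounded memory.

\emph{Contributions.} We assume a common clock, a reliable return channel and an attacker who stores $b$ packets of her choice. We show that the attacking horizon $S$ is then replaced by the \emph{effective attacking horizon}
\begin{equation}\label{eq:D}
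D_b\triangleq\lceil b/2\rceil S+\lfloor b/2\rfloor .
\end{equation}
No finite packet length gives a smaller delay for all time. A multilevel time-stamping protocol attains $D_b$, whereas protocols that ignore the return channel, including ordinary wrap-around counters, need at least $b(S+1)$.

We then add bounded disturbances to the plant and drop the input constraint of~\cite{ZM}. We obtain the exact optimal peak output for fully actuated plants and for minimum-phase single-input single-output plants, and the optimal peak state of any stabilizable plant up to a plant-dependent factor. The lower bound also holds, almost surely, against controllers with secret keys. Finally, we prove a data-rate theorem that is tight within two bits. It shows that the packet length needed for stabilization is governed by the larger of the attacker's and the plant's requirements, and not by their sum.

The attacks behind our lower bounds can take a long time to prepare. Section~\ref{sec:finite} treats missions of finite duration.

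\section{Attack-resilient control with finite packets}

\subsection{Description of the plant}

Consider the system
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(0)=0,
\end{equation}
with $x(k)\in\real^{n_x}$, $u(k)\in\real^{n_u}$ and $w(k)\in W$. Performance is measured by $\|Cx(k)\|$, for a given matrix $C$ and any given norm. Persistent disturbances matter here because they force the operator to keep sending new information.

\begin{assumption}\textbf{(Plant)}\label{as:plant}
The pair $(A,B)$ is stabilizable. The set $W$ is compact, convex and symmetric, and contains a ball around the origin. There is an integer $r\ge1$ with $CA^{r-1}B\ne0$, and $r$ denotes the smallest one.
\end{assumption}

Throughout, $K$ is any gain for which $\bar A\triangleq A+BK$ is Schur stable.

\subsection{The closed loop with a recording attacker}

At time $k$ the operator sends a packet $p(k)$ from an alphabet of size $q<\infty$, and the actuator receives $y(k)$. Any header counts as part of the packet. The attacker has $b\ge1$ memory cells, initially empty, each able to hold one packet. At each time she does one of two things.
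\begin{itemize}
\item She stays \emph{idle}. Then $y(k)=p(k)$, and she may write $p(k)$ into any of her cells, overwriting their contents.
\item She \emph{attacks}. Then she reads a nonempty cell and delivers its content as $y(k)$. The packet $p(k)$ is lost and her memory is unchanged.
\end{itemize}
The attacker of~\cite{ZM} has one cell and overwrites it at every idle step.

\begin{assumption}\textbf{(Attacking horizon)}\label{as:S}
At most $S\ge1$ consecutive steps are attacks.
\end{assumption}

\begin{assumption}\textbf{(Information pattern)}\label{as:info}
Both parties know $k$. The packet $p(k)$ is a function of $x(0),\dots,x(k)$ and $y(0),\dots,y(k-1)$. The input $u(k)$ is a function of $y(0),\dots,y(k)$.
\end{assumption}

Thus the return channel reliably carries the state and an echo of the last packet received. Nobody tells the actuator whether an attack has occurred. A \emph{controller} is a finite alphabet together with arbitrary functions as in Assumption~\ref{as:info}. A \emph{run} is specified by the disturbances and the attacker's actions. A controller is \emph{stabilizing} if $x(k)$ is bounded uniformly over $k$ and over runs. Its cost is
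\[
J\triangleq\sup_{\text{runs}}\ \sup_{k\ge0}\|Cx(k)\|.
\]
Let $J^*(b,S)$ be the infimum of $J$ over all stabilizing controllers, with alphabets of every finite size.

The underlying communication problem is the following. At each time the operator learns a datum $e(k)$ from a finite set $E$, where $|E|\ge2$. A \emph{link} chooses $p(k)$ from a finite alphabet as a function of $e(0),\dots,e(k)$ and $y(0),\dots,y(k-1)$. It is \emph{one-way} if $p(k)$ does not depend on $y$. It has \emph{latency} $D$ if, for every $k$ and over all data and attacks, $y(0),\dots,y(k+D)$ determine $e(k)$.

\subsection{Multilevel time stamps and main results}

Algorithm~\ref{alg} delivers one message $d\in E$ in each \emph{frame} of $D_b+1$ steps. A packet has the form $(t,a,c,d)$, whose entries are its offset within the frame, its \emph{level}, its \emph{stamp} and its message. The level is a lower bound on the number of cells that the attacker needed to produce the interference seen so far in the frame. Each level has its own stamps. They are recycled so slowly that a cell holding a usable forgery must stay unread while the attacker mounts other attacks. The level rule has the form of the Sethi--Ullman register count~\cite{SU}.

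\begin{algorithm}[htbp]
\caption{Multilevel time stamping, frame $f=0,1,2,\dots$}\label{alg}
Let $D=D_b$. Each earlier frame $f'$ has a \emph{height} $h(f')$, assigned in Step 4.
\begin{enumerate}
\item For $a\ge1$, the \emph{window} $I_a(f)$ runs from the $a$-th latest frame of height at least $a$ through frame $f-1$. If there are fewer than $a$ such frames, it consists of all earlier frames. Put $I_0(f)=\emptyset$.
\item Let $c_a(f)$ be the least integer $c\ge0$ such that no packet with level $a$ and stamp $c$ was received during $I_a(f)$. A packet of level $a$ is \emph{current} if its stamp is $c_a(f)$.
\item Write $y(0),\dots,y(D)$ for the packets received in this frame. For each $d\in E$ and $t=0,\dots,D+1$, both parties compute the following. Let $F_d(t)$ be the set of distinct current packets among $y(0),\dots,y(t-1)$ whose message is not $d$. Let $\chi_d(t)=1$ if $y(s)\ne p_d(s)$ for some $s<t$, and $\chi_d(t)=0$ otherwise. Put
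\begin{align*}
\ell_d(t)&=\max\big(\{\chi_d(t)\}\cup\{a+g:\ F_d(t)\text{ contains }g\ge1\text{ packets of level}\ge a\}\big),\\
p_d(t)&=\big(t,\ \ell_d(t),\ c_{\ell_d(t)}(f),\ d\big).
\end{align*}
At offset $t\le D$, the operator sends $p_d(t)$ for the true message $d$.
\item Offset $t$ \emph{matches} $d$ if $y(t)=p_d(t)$. A message $d$ is \emph{plausible} if $\ell_d(D+1)\le b$ and every $S+1$ consecutive offsets include a match of $d$. The actuator outputs the plausible message. The height $h(f)$ is $\ell_d(D+1)$ for the true message $d$.
\end{enumerate}
\end{algorithm}

We now state the results. Their proofs are in Section~\ref{sec:proofs}.

\begin{theorem}\textbf{(Effective attacking horizon)}\label{th:link}
Let Assumption~\ref{as:S} hold. Over all finite alphabets:
\begin{enumerate}
\item the least latency of a link is $D_b$, and it is attained by $D_b+1$ staggered copies of Algorithm~\ref{alg};
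\item the least latency of a one-way link is $b(S+1)$.
\end{enumerate}
\end{theorem}

To express the cost, define
\begin{equation}\label{eq:Gamma}
\Gamma(D)\triangleq\max_{w_i\in W}\Big\|\sum_{i=0}^{D+r-1}CA^iw_i\Big\|.
\end{equation}

\begin{theorem}\textbf{(Optimal performance)}\label{th:perf}
Let Assumptions~\ref{as:plant}--\ref{as:info} hold.
\begin{enumerate}
\item \textbf{(Lower bound)} Every controller has $J\ge\Gamma(D_b)$. Moreover, for each $q$ there is a random choice of attacks and disturbances, made without observing the loop, under which every controller with $q$ packets has $\|Cx(k)\|\ge\Gamma(D_b)$ infinitely often, almost surely. This includes controllers whose two parts share secret random keys.
\item \textbf{(Upper bound)} For every stabilizing gain $K$,
\begin{equation}\label{eq:upper}
J^*(b,S)\le\Gamma(D_b)+\sum_{i\ge r}\max_{w\in W}\|C\bar A^iA^{D_b}w\|.
\end{equation}
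In particular, if $C=I$ then $\Gamma(D_b)\le J^*(b,S)\le\Gamma(D_b)\sum_{i\ge0}\|\bar A^i\|$.
\item \textbf{(Exact value)} Suppose that $B$ has full row rank, or that $(A,B,C)$ is single-input single-output with all invariant zeros strictly inside the unit circle. Then
\[
J^*(b,S)=\Gamma\big(\lceil b/2\rceil S+\lfloor b/2\rfloor\big).
\]
\end{enumerate}
\end{theorem}

Let $\Lambda\triangleq\prod_i\max\{1,|\lambda_i(A)|\}$ and $M\triangleq\Lambda^{S+1}$. Let $q^*$ be the smallest alphabet size of a stabilizing controller.

\begin{theorem}\textbf{(Packet length for stabilization)}\label{th:rate}
Let Assumptions~\ref{as:plant}--\ref{as:info} hold, and let $A$ have spectral radius at least one. Then
\begin{align}
q^*&\ge\max\{b+1,\,M\},\label{eq:q1}\\
q^*&\le\max\{b+1,\,\lceil\Lambda+\Lambda^2+\dots+\Lambda^{S+1}\rceil\},\label{eq:q2}\\
q^*&\le\big\lceil(\sqrt b+\sqrt M)^2\big\rceil .\label{eq:q3}
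\end{align}
Hence $\log_2q^*$ exceeds $\max\{\log_2(b+1),\,(S+1)\log_2\Lambda\}$ by at most two bits, and $q^*=b+1$ whenever $b+1\ge\Lambda+\dots+\Lambda^{S+1}$.
\end{theorem}

\begin{remark}
With unbounded time stamps the least latency is $S=D_1$, obtained by placing the last $S+1$ data in every packet. So against a single cell, finite packets do as well as the perfect detection assumed in~\cite{ZM}. Every two further cells add $S+1$ steps. If $A$ has spectral radius greater than one, the optimal peak state therefore grows exponentially in $bS$, while the packet length needed for stability grows only logarithmically in $b$.
\end{remark}

\section{Discussion and a numerical example}

\subsection{Extensions}

Theorem~\ref{th:link} does not involve the plant. Any control law that issues commands from a finite set and tolerates a constant input delay $D_b$ can be run over the link, and its trajectories are then unaffected by the attacker. This applies to nonlinear plants and to constrained receding-horizon laws designed for that delay and quantization. The lower bounds of Theorems~\ref{th:perf} and~\ref{th:rate} remain valid under input constraints.

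\subsection{Missions of finite duration}\label{sec:finite}

A stamp that never wraps during the mission gives latency $S$. For shorter stamps, the proof of Theorem~\ref{th:perf} is quantitative. For each $j\le b$, every controller with $q$ packets can be driven to $\|Cx\|\ge\Gamma(D_j)$ by time $(S+1)(q+1)^j+r$. In the other direction, a variant of Algorithm~\ref{alg} lasts for a time that is also exponential in the tolerated delay.

\begin{proposition}\textbf{(Delay and lifetime)}\label{pr:life}
Let Assumption~\ref{as:S} hold, and let $j\ge1$ and $R>b$ be integers. Using the return channel and $(j+1)(R+b+1)|E|$ packets, one can deliver one message without error in each frame of $jS+1$ steps, for any number of frames smaller than $(R/b)^{j+1}$.
\end{proposition}

For a mission of $T$ frames, the stamps thus need about $\log_2b+(\log_2T)/(j+1)$ bits, compared with $\log_2T$ bits for a counter that never wraps.

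\subsection{The security level of a constrained plant}

The reverse question in~\cite{ZM} asks how strong an attacker can be tolerated. Suppose that the plant is as in Part 3 of Theorem~\ref{th:perf} and must obey $\|Cx(k)\|\le1$. Some controller enforces this constraint if $\Gamma(D_b)<1$, and none does if $\Gamma(D_b)>1$. Apart from the boundary case, this lists all tolerable pairs $(b,S)$.

\subsection{Numerical example}

Take the matrices $A=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$ and $B=\left[\begin{smallmatrix}2\\1\end{smallmatrix}\right]$ of~\cite{ZM}, with $C=[0\;\;1]$ and $W=[-1,1]^2$. The gain $K=[-1\;\;-2]$ makes $\bar A$ nilpotent and gives $C\bar A=0$. Hence $J^*=\Gamma(D_b)$, where $\Gamma(D)=(3^{D+1}-1)/2$. The values for $S=2$ are shown below. The last row is the cost of the same predictive law over an optimal one-way link, in the limit of fine quantization.
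\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$b$&1&2&3&4\\\hline
$D_b$&2&3&5&6\\\hline
$J^*(b,2)$&13&40&364&1093\\\hline
$\Gamma(3b)$&40&1093&29524&797161\\\hline
\end{tabular}
\end{center}
Here $\Lambda=3$. So $27\le q^*\le39$ for $b\le38$, and $q^*=b+1$ for $b\ge38$.

\section{Conclusions}

When packets are finite and operation is unbounded in time, the attacker's memory limits performance just as her attacking horizon does. With a reliable return channel, the two combine into the single delay $D_b$. We have derived from it the exact optimal peak for two classes of plants, and bounds for the others. We have also found the stabilizing packet length within two bits. The exact peak for general plants, the exact value of $q^*$ for small $b$, and attacks on the return channel remain open.

\section{Appendix: Technical proofs}\label{sec:proofs}

We first construct the attack behind the lower bounds. We then analyze Algorithm~\ref{alg}, construct a block code, and prove the main statements. Formula~\eqref{eq:D} is used for all indices $j\ge0$, so that
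\[
D_0=0,\qquad D_1=S,\qquad D_{j+2}=D_j+S+1 .
\]

To treat links and controllers together, call $e(k)$ the \emph{news} at time $k$. For a controller, put $e(0)=0$ and $e(k)=w(k-1)$. In both cases $p(k)$ is a function of $e(0),\dots,e(k)$ and $y(0),\dots,y(k-1)$.

A \emph{script} is a finite list of steps, each specifying the news and the attacker's action. A \emph{$j$-script} uses only cells $1,\dots,j$, reads a cell only after writing it, and has at most $S$ consecutive attacks. A nonempty $j$-script begins with an idle step. Hence $j$-scripts can be concatenated, and can be played after any finite run, whatever that run left in memory.

\begin{lemma}\textbf{(Indistinguishable scripts)}\label{le:attack}
Fix a link or controller with $q$ packets, and two sequences of news $e^0,e^1$. For every $j\ge0$ and every finite run $\pi$, there are $j$-scripts $H^0,H^1$ of a common length at most $T_j\triangleq(S+1)((q+1)^j-1)$ with the following properties when played after $\pi$. Number their steps so that the last $D_j$ are $t=0,\dots,D_j-1$.
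\begin{enumerate}
\item[(a)] They produce the same received packets, and have the same news for $t<0$.
\item[(b)] For $t\ge0$, the script $H^i$ has news $e^i(t)$, and is idle exactly at the steps $t=D_l$ with $l<j$ and $l\equiv i \pmod 2$.
\item[(c)] If $j\ge1$, both have an idle step $t=-1$, and both end with the same packet in cell~$1$.
\end{enumerate}
All their news belongs to $\{e^i(t): i=0,1,\ 0\le t<D_j\}$.
\end{lemma}

\begin{IEEEproof}
For $j=0$ take empty scripts. Assume the statement for $j$, and let $i=j\bmod2$.

We perform $q+1$ trials, starting from $\pi_1=\pi$. In trial $\nu$, apply the hypothesis to $\pi_\nu$ to obtain $H^0_\nu,H^1_\nu$. Let $G_\nu$ be $H^i_\nu$ followed by an idle step with news $e^i(D_j)$ and no writing. Let $\sigma_\nu$ be the packet delivered in that step, and let $\pi_{\nu+1}$ be $\pi_\nu$ followed by $G_\nu$. Since there are only $q$ packets, $\sigma_\mu=\sigma_\nu$ for some $\mu<\nu\le q+1$.

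Let $P$ be the script $G_1\cdots G_{\nu-1}$, modified so that the last step of $G_\mu$ writes cell $j+1$. This changes no packet, because $j$-scripts never use that cell. Now form two scripts:
\begin{itemize}
\item $P$, then $H^i_\nu$, then an idle step with news $e^i(D_j)$ and no writing;
\item $P$, then $H^{1-i}_\nu$, then a step with news $e^{1-i}(D_j)$ that reads cell $j+1$.
\end{itemize}
Both deliver $\sigma_\nu$ at $t=D_j$. Both have the same packet in cell~$1$ and an idle step $t=-1$. For $j\ge1$ this follows from (c), and for $j=0$ from the definition of $P$.

Append to each script $D_{j+1}-D_j-1\le S-1$ steps that read cell~$1$ and carry the news required by (b). Then (a)--(c) hold for $j+1$. From $t=-1$ to the end, the idle steps of $H^0$ are $-1,0,S+1,2S+2,\dots$, and those of $H^1$ are $-1,S,2S+1,\dots$. So there are at most $S$ consecutive attacks. The length is at most $(q+1)(T_j+1)+S-1\le T_{j+1}$.
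\end{IEEEproof}

In the next two lemmas, the cells may initially hold a blank symbol, which is never current and matches no message. This allows copies of the algorithm to start at different times. Note that $\ell_d(t)$ is nondecreasing in $t$.

\begin{lemma}\textbf{(Bounded levels and stamps)}\label{le:height}
In Algorithm~\ref{alg}, $h(f)\le b$ and $c_a(f)\le a+b$ for all $f$ and $a$. Hence at most $(D_b+1)(b+1)(2b+1)|E|$ packets are used.
\end{lemma}

\begin{IEEEproof}
Let $F(f)$ denote $F_d(D+1)$ for the true message $d$ of frame $f$. We first prove:

\smallskip
\noindent(O) \emph{If $F(f)$ contains $g\ge1$ packets of level at least $a$, then $I_a(f)$ contains $a$ frames of height at least $a$, and $g$ different cells are read in frame $f$ but not during $I_a(f)$.}
\smallskip

Take one of these packets, of level $a'\ge a$. Its message is not $d$, so it was not sent in frame $f$. It was therefore read from a cell last written in an earlier frame, and it was received at the time of that writing. Being current, it was not received during $I_{a'}(f)$. So the cell was written before $I_{a'}(f)$, held this packet throughout $I_{a'}(f)$, and was not read there.

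In particular, $I_{a'}(f)$ is not the whole past, so it contains $a'$ frames of height at least $a'$. It follows that $I_a(f)\subseteq I_{a'}(f)$ and that $I_a(f)$ contains $a$ frames of height at least $a$. The $g$ packets were all in memory when frame $f$ began, so their cells are different. This proves (O).

Next we show by induction on $L$:

\smallskip
\noindent(C) \emph{During any interval $I$ of frames that contains $L$ frames of height at least $L$, at least $L$ different cells are read.}
\smallskip

The case $L=0$ is trivial. The case $L=1$ holds because a positive height requires an attack. Let $L\ge2$, and let $f$ be the last of the $L$ frames. Since $h(f)\ge L\ge2$, the set $F(f)$ contains $g\ge1$ packets of level at least $a$, with $a+g\ge L$. Lowering $a$ if necessary, we may assume $a\le L-1$. Before $f$, the interval $I$ contains $L-1\ge a$ frames of height at least $a$, so $I_a(f)\subseteq I$. By (O) and the induction hypothesis, at least $a$ cells are read during $I_a(f)$, and $g$ other cells are read in frame $f$. This proves (C).

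If $h(f)\ge2$, then $h(f)=a+g$ with $a,g$ as in (O). Applying (C) to $I_a(f)$ exhibits $a+g$ different cells, so $h(f)\le b$. If $h(f)\le1$, the same bound holds because $b\ge1$.

Finally, packets of level $a$ are sent only in frames of height at least $a$. The window $I_a(f)$ has at most $a$ such frames, and each uses one stamp at level $a$. Every other packet of level $a$ received in the window was in memory when the window began. So at most $a+b$ stamps are excluded in Step 2.
\end{IEEEproof}

\begin{lemma}\textbf{(Correct decoding)}\label{le:decode}
In every frame of Algorithm~\ref{alg}, the true message is the only plausible one.
\end{lemma}

\begin{IEEEproof}
By induction on $f$, the actuator has decoded all earlier frames, so it knows their heights and the current stamps. The true message is plausible by Assumption~\ref{as:S} and Lemma~\ref{le:height}.

Suppose that $d\ne d'$ are both plausible. No offset matches both. Let $\tau_1<\dots<\tau_n$ be the offsets that match one of them. We have $n\ge1$ because $D\ge S$. Cut this list into maximal groups of successive entries that match the same message.

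Suppose a group of $g$ offsets matches $d$, and $\ell_d=a$ at its first offset. Its $g$ packets are current, have level at least $a$, and carry a message other than $d'$. They are distinct because their offsets differ. Hence $\ell_{d'}\ge a+g$ after the group. The same holds with $d$ and $d'$ exchanged. Passing through the groups in order gives
\[
\max\{\ell_d(D+1),\ell_{d'}(D+1)\}\ge a_1+n,
\]
where $a_1$ is the level of $y(\tau_1)$. If $\tau_1>0$, then offset $0$ matches neither message, so $a_1\ge1$. In either case $a_1+n\ge1+n'$, where $n'$ counts the $\tau_i$ in $\{1,\dots,D\}$.

One of the two messages is not matched at offset $0$, so it has at least $\lfloor(D+1)/(S+1)\rfloor$ matches in $\{1,\dots,D\}$. The other has at least $\lfloor D/(S+1)\rfloor$. If $b=2m$, then $D=m(S+1)$ and these numbers are $m$ and $m$. If $b=2m-1$, then $D=m(S+1)-1$ and they are $m$ and $m-1$. Thus $n'\ge b$. One of the final levels exceeds $b$, which contradicts plausibility.
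\end{IEEEproof}

The next lemma follows the list-reduction method for feedback channels~\cite{Be,Ah}. Its second case uses the phase argument from the analysis of paging~\cite{ST}.

\begin{lemma}\textbf{(A zero-error block code)}\label{le:code}
Suppose that $q\ge\max\{b+1,\Lambda+\dots+\Lambda^{S+1}\}$ or that $q\ge(\sqrt b+\sqrt M)^2$. Then there are $\zeta>\Lambda$ and $n_0$ such that, for every $n$, one of $\lfloor\zeta^n\rfloor$ messages can be delivered without error in $n+n_0$ steps. The code uses the return channel and works for any initial contents of the cells.
\end{lemma}

\begin{IEEEproof}
Both parties keep a list of candidate messages and assign packets to the candidates by a common rule. The operator sends the packet assigned to the true message. We first reduce the list, in $n+O(1)$ steps, to a size bounded independently of $n$.

\emph{Case 1: $q\ge\max\{b+1,\Lambda+\dots+\Lambda^{S+1}\}$.} For $0\le s\le S+1$ put
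\[
\omega_s=\frac1q\sum_{j=1}^{S+1-s}\Big(1-\frac1q\Big)^{j-1}\zeta^j,
\]
with $\zeta>0$ chosen so that $\omega_0=1$. At $\zeta=\Lambda$ the expression for $\omega_0$ is less than one, so $\zeta>\Lambda\ge1$. Also $\omega_{S+1}=0$ and $\omega_s/\zeta=1/q+(1-1/q)\omega_{s+1}$.

Give each candidate a counter $s$, initially zero, and the weight $\omega_s$. At each step, spread the $n_s$ candidates with counter $s$ evenly over the $q$ packets. A counter is reset if the assigned packet is received and is incremented otherwise. A candidate is dropped when its counter reaches $S+1$, which never happens to the true message.

At most $n_s/q+1$ of the $n_s$ candidates are reset. Their total new weight is therefore at most
\[
n_s\omega_{s+1}+(n_s/q+1)(1-\omega_{s+1})\le n_s\omega_s/\zeta+1 .
\]
So the total weight $\Omega$ of the list becomes at most $\Omega/\zeta+S+1$. After $n$ steps it is at most $1+(S+1)\zeta/(\zeta-1)$. Each survivor weighs at least $\omega_S>0$, so the list has bounded size.

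\emph{Case 2: $q\ge(\sqrt b+\sqrt M)^2$.} Let $\nu=\lceil\sqrt{bM}\rceil$ and $g=q-b-\nu+1$. Then $g>M+\sqrt{bM}\ge M(1+b/\nu)$. Divide time into phases of $\nu$ rounds, each round having $S+1$ steps. At the start of a round, spread the candidates evenly over the packets not yet received in the phase. Keep this assignment for the whole round, and then drop the candidates whose packet was not received. The true message survives.

Only one packet is sent per round, so at most $b+j$ different packets are received in the first $j$ rounds of a phase. At least $g$ packets are therefore available in each round. If $m_j$ new packets are received in round $j$, the list size $L$ becomes at most $m_j(L/g+1)$. Since $\sum_jm_j\le b+\nu$, we have $\prod_jm_j\le(1+b/\nu)^\nu$. A phase thus takes $L$ to at most $\theta^\nu L+O(1)$, where $\theta=(1+b/\nu)/g<1/M$. The list is reduced as required, with $\zeta=\theta^{-1/(S+1)}>\Lambda$.

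\emph{Final elimination.} In both cases $q\ge b+1$. It suffices to show that one false candidate can be removed in $1+b(S+1)$ steps. Choose two candidates and assign them different packets for one step. The assignments of all other candidates are arbitrary. Let $\sigma$ be the packet received. One of the two, say $d$, was not assigned $\sigma$. Call the other $d'$.

For the next $b(S+1)$ steps assign $\sigma$ to $d$. Assign to $d'$ a succession of $b$ different packets other than $\sigma$, each for $S+1$ steps. If $d'$ is true, at least $b$ different packets other than $\sigma$ are received in these steps. If $d$ is true, then $\sigma$ was replayed and occupies a cell, and nothing else is sent afterwards. So at most $b-1$ other packets are received. In every outcome one of $d,d'$ is proved false.
\end{IEEEproof}

\textbf{Proof of Theorem~\ref{th:link}:}

\begin{IEEEproof}
A protocol that delivers one message per frame of $D+1$ steps yields a link of latency $D$. Give each packet $D+1$ fields, and run a copy of the protocol in field $i=0,\dots,D$ from time $i$ on, leaving the field blank before then. The copy whose frame starts at time $k$ carries $e(k)$. Each field separately faces an attacker with $b$ cells who obeys Assumption~\ref{as:S}.

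\textbf{[Part 1: General links]} Lemmas~\ref{le:height} and~\ref{le:decode} give a link of latency $D_b$ with a finite alphabet. Conversely, apply Lemma~\ref{le:attack} with $j=b$ and $e^0(0)\ne e^1(0)$. The two runs have different data at $t=0$ and the same received packets through $t=D_b-1$. So no smaller latency is possible.

\textbf{[Part 2: One-way links]} Let $D=b(S+1)$, and send $(t,d)$ at offset $t$ of a frame with message $d$. Say that $t$ matches $d$ if $y(t)=(t,d)$, and that $y(t)$ is \emph{foreign} to $d$ if $y(t)\notin\{(s,d):s\le t\}$. Accept $d$ if every $S+1$ consecutive offsets include a match and at most $b$ distinct packets are foreign to $d$. The true message is accepted, because its foreign packets were all in memory when the frame began.

Suppose $d\ne d'$ are both accepted. Each has at least $b$ matches in $\{1,\dots,D\}$, and these give $b$ distinct packets foreign to the other. If offset $0$ matches one of them, the other has $b+1$ foreign packets. Otherwise $y(0)$ is foreign to both, and it fails to carry one of the two messages, say $d$. Then $y(0)$ and the matches of $d$ give $b+1$ distinct packets foreign to $d'$. Either case is a contradiction, so latency $b(S+1)$ is achievable.

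For the converse, fix a one-way link. Choose a finite data sequence whose set of sent packets is as large as possible. Every packet sent in any continuation has then already been sent in this prefix. Take two continuations that differ in their first datum, at $t=0$, and let $p^0(t),p^1(t)$ be their packets. These do not depend on the attack.

We build two runs, both idle during the prefix. For $l=0,\dots,b-1$, run $i\in\{0,1\}$ is idle at $t=l(S+1)+i$. At that step the other run delivers the same packet from cell $l+1$, where it stored the packet during the prefix. At $t=1$, run $1$ overwrites cell~$1$, which it has already used, with $p^1(1)$. Both runs now hold $p^1(1)$ in cell~$1$, and both read this cell at all remaining steps $t<b(S+1)$. The two runs obey Assumption~\ref{as:S} and have the same received packets through $t=b(S+1)-1$.
\end{IEEEproof}

\textbf{Proof of Theorem~\ref{th:perf}:}

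\begin{IEEEproof}
Write $D=D_b$.

\textbf{[Part 1: Lower bound]} Let $w_0,\dots,w_{D+r-1}$ attain the maximum in~\eqref{eq:Gamma}, and put $e^0(t)=-e^1(t)=w_{D+r-1-t}$. After any finite run that includes time $0$, take the scripts of Lemma~\ref{le:attack} with $j=b$. Append $r$ idle steps to $H^i$, carrying the remaining news of $e^i$. If $t=0$ corresponds to time $k_0$, then
\[
Cx(k_0+D+r-1)=CA^{D+r}x(k_0-1)+\sum_{t=0}^{D+r-1}CA^{D+r-1-t}\big(Bu(k_0-1+t)+e^i(t)\big).
\]
The two runs have the same $x(k_0-1)$, and the same $u(k_0-1+t)$ for $t\le D$. For $t>D$ we have $CA^{D+r-1-t}B=0$. The two outputs therefore differ by $2\sum_iCA^iw_i$, and one of them has norm at least $\Gamma(D)$.

Now let $\mathcal H$ be the finite set of $b$-scripts of length $T_b+r$ with news in $\{0,\pm w_0,\dots,\pm w_{D+r-1}\}$. After an idle step at time $0$, play independent, uniformly distributed elements of $\mathcal H$ in succession. Fix a controller with $q$ packets. Given any past, the argument above, with idle padding, provides an element of $\mathcal H$ that produces $\|Cx\|\ge\Gamma(D)$. So the probability that $m$ given successive scripts all fail to do so is at most $(1-1/|\mathcal H|)^m$. Almost surely, infinitely many succeed. For a randomized controller, condition on its random keys, which are independent of the scripts.

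\textbf{[Part 2: Upper bound]} Set $u(0)=\dots=u(D-1)=0$. At time $k$ the operator computes the prediction
\[
z(k)=A^Dx(k)+\sum_{i=0}^{D-1}A^iBu(k+D-1-i).
\]
It chooses $u(k+D)=Kz(k)+\eta(k)$ by rounding $Kz(k)$ to the lattice $\varepsilon\mathbb Z^{n_u}$. When these inputs are applied, $z(0)=0$ and
\[
z(k+1)=\bar Az(k)+A^Dw(k)+B\eta(k).
\]
So $z$ is bounded uniformly over runs, and the inputs lie in a finite set $E$ known in advance. Sending $u(k+D)$ as the datum of time $k$ over the link of Theorem~\ref{th:link} makes every input available on time.

We have $x(k+D)=z(k)+\sum_{i<D}A^iw(k+D-1-i)$. With $w$ and $\eta$ set to zero at negative times, this gives
\[
x(k)=\sum_{i=0}^{D-1}A^iw(k-1-i)+\sum_{i\ge0}\bar A^i\big(A^Dw(k-D-1-i)+B\eta(k-D-1-i)\big).
\]
The controller is therefore stabilizing. Since $CA^iB=0$ for $i\le r-2$, we have $C\bar A^i=CA^i$ for $i\le r-1$. The latest $D+r$ disturbances thus contribute at most $\Gamma(D)$ to $\|Cx(k)\|$. The earlier ones contribute at most the sum in~\eqref{eq:upper}, and rounding contributes $O(\varepsilon)$. Letting $\varepsilon\to0$ proves~\eqref{eq:upper}. If $C=I$, then $r=1$ and $\|A^Dw\|\le\Gamma(D)$ for $w\in W$, which gives the stated special case.

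\textbf{[Part 3: Exact value]} It suffices to find a stabilizing $K$ with $C\bar A^r=0$. If $B$ has full row rank, choose $K$ with $\bar A=0$. In the single-input single-output case, take $K=-(CA^{r-1}B)^{-1}CA^r$. Then $C\bar A^r=CA^{r-1}\bar A=0$. This is the standard output deadbeat gain, for which the eigenvalues of $\bar A$ are the invariant zeros together with $r$ eigenvalues at the origin.
\end{IEEEproof}

\textbf{Proof of Theorem~\ref{th:rate}:}

\begin{IEEEproof}
\textbf{[Part 1: Necessity]} If $q\le b$, the attacker can keep every delivered packet in a cell of its own. She can then reproduce the effect of any $j$-script, for every $j$. Part 1 of the preceding proof, with $C=I$, gives
\[
\sup\|x(k)\|\ge\max_{w_i\in W}\Big\|\sum_{i=0}^{D_j}A^iw_i\Big\|\qquad\text{for all }j.
\]
The right side is unbounded because $\sum_i\|A^i\|=\infty$ and $W$ contains a ball. So $q^*\ge b+1$.

To prove $q^*\ge M$ we may assume $\Lambda>1$. Let the attacker be idle at multiples of $S+1$ and repeat the last delivered packet at all other times. Let $w(k)=0$ for $k\ge1$. Then $x(n(S+1))$ equals $A^{n(S+1)-1}w(0)$ plus one of at most $q^n$ vectors. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus greater than one. For a stabilizing controller, $A^{n(S+1)-1}\Pi W$ is covered by $q^n$ translates of a fixed ball. Comparing volumes in the range of $\Pi$ gives $\Lambda^{n(S+1)-1}=O(q^n)$. This proves~\eqref{eq:q1}.

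\textbf{[Part 2: Sufficiency]} Let $q$ satisfy either condition of Lemma~\ref{le:code}, and put $N=n+n_0$. We use Euclidean norms. The image of the unit ball under $A^N$ can be covered by $O(\prod_i\max\{1,s_i\})$ balls of radius $1/2$, where the $s_i$ are the singular values of $A^N$. This product is the largest norm of an exterior power of $A^N$, so its $N$-th root tends to $\Lambda$ by Gelfand's formula. Since $\zeta>\Lambda$, we can fix $n$ so that $\lfloor\zeta^n\rfloor$ balls suffice.

The operator knows the past inputs, so it can compute $\xi(k)=\sum_{i<k}A^{k-1-i}w(i)$. Let $\Delta=2\max_{w_i\in W}\|\sum_{i<N}A^iw_i\|$ and $\hat\xi_0=0$. Suppose $\|\xi(jN)-\hat\xi_j\|\le\Delta$. Then, for some center $v$ of the cover, $\hat\xi_{j+1}=A^N\hat\xi_j+\Delta v$ satisfies $\|\xi((j+1)N)-\hat\xi_{j+1}\|\le\Delta$. The operator sends the index of $v$ by Lemma~\ref{le:code}, during the $N$ steps beginning at time $(j+1)N$.

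At every time $k$ the actuator thus knows some $\hat\xi_j$ with $0\le k-jN\le2N$. Its estimate
\[
\hat x(k)=A^{k-jN}\hat\xi_j+\sum_{i<k}A^{k-1-i}Bu(i)
\]
has uniformly bounded error, so $u(k)=K\hat x(k)$ is stabilizing. This proves~\eqref{eq:q2} and~\eqref{eq:q3}. The two-bit statement follows from $\lceil(\sqrt b+\sqrt M)^2\rceil\le2b+2M+1\le4\max\{b+1,M\}$.
\end{IEEEproof}

\textbf{Proof of Proposition~\ref{pr:life}:}

\begin{IEEEproof}
Modify Algorithm~\ref{alg} as follows. Take $D=jS$ and omit the offset from the packets. For every $a\ge0$, start $I_a(f)$ at the $R$-th latest frame of height at least $a$, or let it be the whole past if there is no such frame. Let $\ell_d(t)$ be one more than the largest level in $F_d(t)$, or zero if this set is empty. In Step 4, require $\ell_d(D+1)\le j$. As in Lemma~\ref{le:height}, all stamps lie in $\{0,\dots,R+b\}$.

Let $N_a$ be the number of frames of height at least $a$ in the mission. Consider a frame $f$ of height at least $a+1$. The argument for (O) shows that $I_a(f)$ contains $R$ frames of height at least $a$, and that some cell is read in frame $f$ but not during $I_a(f)$. Charge $f$ to that cell. If $f<f'$ are charged to the same cell, then $I_a(f')$ does not contain $f$, so it lies after $f$. The windows charged to one cell are therefore disjoint, and $RN_{a+1}\le bN_a$. Since $N_0<(R/b)^{j+1}$, we get $N_{j+1}=0$. Thus only the levels $0,\dots,j$ are used, and the true message is always plausible.

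Suppose two messages are plausible. Both have a match in $\{0,\dots,S\}$, and the later of their first matches has level at least one. Suppose one of them has a match of level at least $i<j$ at an offset $s\le iS$. Then the other has a match in $\{s+1,\dots,s+S\}$, and its level is at least $i+1$. So some match has level at least $j$. The other message then has final level at least $j+1$, which contradicts plausibility.
\end{IEEEproof}

\end{document}
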